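# Counting Decides the Completability of Well-Connected Sparse Masks in Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generic $n\times n$ matrix of rank $r$ has $r(2n-r)$ degrees of freedom, so about $2r$ entries per row and column are needed to complete it. We prove that connectivity alone makes this number sufficient: every $2r$-regular mask whose cyclic edge connectivity exceeds a constant depending on $r$ is uniquely completable. On all submasks of such a mask, independence in the determinantal matroid is equivalent to the sparsity count and can be decided in linear time. This is a theorem of Laman type in every rank. It implies the conjecture of Király, Theran, Tomioka and Uno on random $2r$-regular masks, and it also covers explicit masks such as Ramanujan graphs of large girth. Without any connectivity assumption, sparsity with an additive constant to spare implies independence for masks of maximum degree $2r$. For arbitrary degrees, counting gives the matroid rank of every mask of large girth asymptotically.

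## 1. Introduction

### 1.1 Matrix Completion and Counting

Low-rank matrix completion asks for the missing entries of a partially observed matrix of rank $r$. Király, Theran, Tomioka and Uno [14] showed that, for a generic complex matrix, the number of completions depends only on the *mask*. This is the bipartite graph $G$ joining row $i$ to column $j$ when entry $(i,j)$ is observed. Finite completability is governed by a matroid on the edges, the *determinantal matroid*.

A mask with $m$ rows and $n$ columns contains at most
$$d_r(G)=mn-\max(0,m-r)\max(0,n-r)$$
independent entries. This equals $r(m+n-r)$ when $m,n\ge r$. Independent masks are therefore *rank-$r$-sparse*: every subgraph $G'$ has $e(G')\le d_r(G')$ edges.

For $r\ge2$ the converse fails, as one sees by gluing masks along a few vertices [14, Theorem 2.5.32]. For the same reason, a circuit of the matroid need not be completable. This obstructed the analysis of sparse random masks in [14, Section 2.6.3], where the completability of random $2r$-regular masks was left as a conjecture. The following deterministic question underlies that conjecture.

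**Question 1.1.1.** *If a mask has the minimum possible density and is not glued together along small cuts, does counting decide its completability?*

Earlier results cover other regimes. Bernstein [2] characterized independence for $r=2$ by edge orientations. For general $r$, special families of completable masks are known [18, 22]. Brakensiek, Dhar, Gao, Gopi and Larson [4] showed that counting describes the whole matroid only if $r\le1$ or $\min(m,n)-r\le2$. Garamvölgyi, Jackson, Jordán and Villányi [8] proved that sufficiently high vertex connectivity implies unique completability. A condition of that kind must exclude cuts with fewer than $r^2$ edges, so it cannot reach degree $2r$ for large $r$.

For the related problem of rigidity in $\mathbb R^d$, Jackson and Jordán [12] obtained an exact count for connected graphs of maximum degree at most $d+2$ and minimum degree at most $d+1$. Krivelevich, Lew and Michaeli [15] proved rigidity of random regular graphs whose degree is a large multiple of $d$. Peled [19] determined the rank of random regular graphs, including the critical degree $2d$, up to an error $o(n)$.

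### 1.2 Results

We answer Question 1.1.1 affirmatively for regular masks and all their submasks. Throughout, $r\ge2$, and $v(G)$ is the number of vertices of $G$. A graph is *cyclically $k$-edge-connected* if every edge cut with a cycle on each side has at least $k$ edges. Its *$(r+1)$-core* is its largest subgraph of minimum degree at least $r+1$. Completability of a subgraph refers to its own rows and columns.

**Theorem 1.2.1.** *For every $\Delta\ge2r$ there is a $k$ such that every cyclically $k$-edge-connected $\Delta$-regular $n\times n$ mask $G$ with $n\ge k$ is uniquely completable in rank $r$.*

*If $\Delta=2r$, then the following also hold for every subgraph $G'\subseteq G$, with $(r+1)$-core $K$.*

*(i) If $e(K)\le d_r(K)$, then $G'$ is independent.*

*(ii) If $e(K)>d_r(K)$, then $K$ is uniquely completable.*

*In particular, $G'$ is independent if and only if it is rank-$r$-sparse, and every circuit in $G$ is uniquely completable.*

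The degree $2r$ cannot be lowered, by counting. Some cut condition is necessary even at large girth, since fewer than $r^2$ edges between two large parts prevent finite completability [14, Proposition 2.3.34].

The next theorem needs no connectivity.

**Theorem 1.2.2.** *For every $r$ there is a $k$ with the following property. If $G$ has maximum degree at most $2r$, and every subgraph $G'$ containing a cycle satisfies $e(G')\le r\,v(G')-k$, then $G$ is independent in rank $r$.*

The paper is organized as follows.

- In section 2.1, we turn a dependence in the matroid into a sparse matrix of deficient rank whose entries satisfy few algebraic relations.
- In section 2.2, we compare rank with matching number on masks of large girth. This gives an asymptotic formula for the matroid rank without any degree bound.
- In section 2.3, we describe the kernel of a sparse matrix with few algebraic relations.
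- In section 2.4, we prove the central inequality: on a nearly $\Delta$-regular mask, each unit of rank lost through cancellation costs more than $\Delta$ relations.
- In sections 2.5 and 2.6, we deduce Theorem 1.2.1 and the conjecture on random masks. Section 3 gives the resulting algorithm.

## 2. Theory of Sparse Masks

### 2.1 Stresses and Algebraic Relations

We write $\operatorname{td}$ for transcendence degree over $\mathbb Q$. Fix $U\in\mathbb C^{m\times r}$ and $V\in\mathbb C^{n\times r}$ with algebraically independent entries. Generic completability can be tested at the matrix $UV^\top$. We use the standard fact that a derivation of $\mathbb C$ can be prescribed arbitrarily on an algebraically independent set.

**Definition 2.1.1.** A *stress* of $G$ is a matrix $\lambda$, supported on $G$, with $\lambda V=0$ and $U^\top\lambda=0$. The dimension of the space of stresses is $s(G)$.

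Stresses are the linear dependencies among the differentials of the observed entries. Hence the matroid rank is $\operatorname{rk}_r(G)=e(G)-s(G)$. It is at most $d_r(G)$, with equality exactly when $G$ is finitely completable [14, Section 2.5].

**Definition 2.1.2.** Let $\lambda$ be any complex matrix. Let $H$ be its support graph, with neighbourhoods $\Gamma(\cdot)$ and matching number $\nu$. Let $X$ and $Y$ be its left and right kernels. We put
$$\varepsilon(\lambda)=\nu-\operatorname{rk}\lambda,\qquad c(\lambda)=e(H)-\operatorname{td}(\lambda).$$
The *local rank* of row $i$ is $h(i)=\dim Y|_{\Gamma(i)}$, and that of column $j$ is $h(j)=\dim X|_{\Gamma(j)}$. A row or column is *redundant* if it lies in the span of the others.

Thus $\varepsilon\ge0$ measures the rank lost through cancellation, and $c\ge0$ counts the algebraic relations among the nonzero entries. Statements about rows will also be used for columns.

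**Lemma 2.1.3.** *(i) If submatrices $\lambda_1,\lambda_2$ share no position, then $c(\lambda)\ge c(\lambda_1)+c(\lambda_2)$.*

*(ii) Deleting a redundant row $i$ preserves the rank and $Y$, replaces $X$ by its hyperplane $\{x_i=0\}$, and lowers $c$ by at least $h(i)$.*

*Proof.* Part (i) is subadditivity of transcendence degree. In (ii), only the last claim needs proof. The space $Y$ is defined over the field generated by the other rows. Row $i$ lies in the annihilator of $Y|_{\Gamma(i)}$, so it adds at most $\deg i-h(i)$ to the transcendence degree. □

Suppose $s=s(G)>0$. A *generic stress* of $G$ is a stress of transcendence degree $s$ over $\mathbb Q(U,V)$, with its zero rows and columns removed. Its support $H$ carries every stress of $G$, so $s(H)=s$.

**Lemma 2.1.4.** *Let $\lambda$ be a generic stress, and put $\alpha=\dim X$ and $\beta=\dim Y$. Then $H$ has minimum degree at least $r+1$, all local ranks are at least $r$, and*
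$$r\max(\alpha,\beta)\ \le\ c(\lambda)\ \le\ e(H)-s-2r\operatorname{rk}\lambda.\tag{1}$$

*Proof.* Restrict $U,V$ to $H$. Their columns lie in $X$ and $Y$, and any $r$ of their rows are linearly independent. This gives the bounds on degrees and local ranks. Deleting $\alpha$ redundant rows in succession gives $c\ge r\alpha$, and likewise $c\ge r\beta$.

Since $X,Y$ are defined over $\mathbb Q(\lambda)$,
$$r\,v(H)+s=\operatorname{td}(U,V,\lambda)\le\operatorname{td}(\lambda)+r(\alpha+\beta).$$
Now substitute $\alpha+\beta=v(H)-2\operatorname{rk}\lambda$. □

This dimension count is related to the Gauss map argument of Gortler, Healy and Thurston [10]. Uniqueness will follow from the known stress criterion [6, 13, 20], whose proof we include.

**Lemma 2.1.5.** *If $H$ is finitely completable and $\min(\alpha,\beta)=r$, then $H$ is uniquely completable.*

*Proof.* Say $\beta=r$. Let $A'$ have rank at most $r$ and agree with $A=UV^\top$ on $H$. Then $\operatorname{td}(A')\ge d_r(H)$, so we can write $A'=U'V'^\top$ with algebraically independent entries in $U',V'$.

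Every derivation $D$ satisfies $\sum\lambda_{ij}DA'_{ij}=\sum\lambda_{ij}DA_{ij}=0$. Prescribing $D$ on $U',V'$ gives $\lambda V'=0$. Hence $A$ and $A'$ both have row space $Y$. A vector of $Y$ is determined by any $r$ coordinates, so $A'=A$. □

### 2.2 Masks of Large Girth

The next lemma combines matrix scaling, used for rank bounds in [1], with Godsil's comparison of matchings and spectra [9] and Lück's determinant argument [17]. For adjacency matrices of locally tree-like graphs, compare [3].

**Lemma 2.2.1.** *For every $\delta>0$ there is a $g(\delta)$ such that $\varepsilon(\lambda)\le\delta\nu$ for every complex matrix whose support has girth at least $g(\delta)$.*

*Proof.* Restricting to a maximum matching, assume $\lambda$ is $\nu\times\nu$. Alternately normalizing the rows and columns of a nonnegative matrix with positive permanent converges to a doubly stochastic matrix [21]. Hence row and column rescalings of $\lambda$ converge to a matrix $B$ for which $p_{ij}=|B_{ij}|^2$ is doubly stochastic. We have $\operatorname{rk}B\le\operatorname{rk}\lambda$.

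Let $m_a$ be the sum, over matchings with $a$ edges, of the products of their weights $p_{ij}$. All weighted degrees equal one, so by the Heilmann–Lieb theorem [11] the roots $z_1,\dots,z_\nu$ of $\sum_a(-1)^am_az^{\nu-a}$ lie in $[0,4]$. Their product is $\operatorname{per}(p)\ge e^{-\nu}$, by the van der Waerden bound [7]. For $0<\tau<1$, at most $\nu\log(4e)/\log(1/\tau)$ roots are therefore smaller than $\tau$.

Let $L$ be even and suppose the girth exceeds $2L$. For $a\le L$, each $a\times a$ minor of $B$ has at most one nonzero term. By Cauchy–Binet, the $a$-th elementary symmetric function of the eigenvalues $\mu_i$ of $BB^*$ equals $m_a$. Newton's identities give
$$\dim\ker B\le\sum_i\Big(1-\frac{\mu_i}4\Big)^L=\sum_i\Big(1-\frac{z_i}4\Big)^L\le\nu\left(\frac{\log(4e)}{\log(1/\tau)}+\Big(1-\frac\tau4\Big)^L\right).$$
Choose $\tau$ small and then $L$ large. □

For a vertex set $T$, write $e(T)$ for the number of edges it spans.

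**Theorem 2.2.2.** *Every mask $G$ of girth at least $g(\delta)$, with arbitrary degrees, satisfies*
$$0\le s(G)-\max_T\big(e(T)-r|T|\big)\le r\delta\,v(G).$$

*Proof.* The lower bound is the parameter count. For the upper bound, assume $s(G)>0$ and let $\lambda$ be a generic stress, of size $m\times n$. By König's theorem, its support $H$ is covered by rows $I$ and columns $J$ with $|I|+|J|=\nu$.

The submatrix $\lambda[I^c,J]$ has a left kernel of dimension at least $m-\nu$. Its right kernel contains the columns of $V|_J$, so its rows have local rank at least $r$. By Lemma 2.1.3 it has at least $r(m-\nu)$ relations. Likewise $\lambda[I,J^c]$ has at least $r(n-\nu)$.

Thus $c(\lambda)\ge r(v(H)-2\nu)$, and (1) gives $s\le e(H)-r\,v(H)+2r\varepsilon(\lambda)$. Apply Lemma 2.2.1. □

The rest of the theory removes this linear error for nearly regular masks.

### 2.3 The Local Structure of the Kernel

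Fix $\Delta\ge4$. All graphs now have maximum degree at most $\Delta$. Until section 2.5, constants in $O(\cdot)$ depend only on $\Delta$.

**Definition 2.3.1.** A vertex is *full* if it has degree $\Delta$. The *deficit* of a graph is $\sum_w(\Delta-\deg w)$. For a set $A$ of full vertices on one side, put $\sigma(A)=|\Gamma(A)|-|A|$. We call $A$ *$\kappa$-narrow* if
$$\sigma(A)<\min\big(\kappa,(\Delta-2)|A|\big).$$
A graph is *$\kappa$-unsplit* if neither side contains two disjoint $\kappa$-narrow sets.

Subgraphs of a $\kappa$-unsplit graph are $\kappa$-unsplit. We always take $\kappa\ge\Delta$. A nonempty set that is not narrow then has $\sigma(A)\ge\Delta-1$: singletons give equality, and $2(\Delta-2)\ge\Delta-1$.

Let $\partial A$ consist of the vertices with between $1$ and $\Delta-1$ neighbours in $A$. Counting edges gives $\Delta\sigma(A)=\sum_{j\in\Gamma(A)}(\Delta-|\Gamma(j)\cap A|)$. For $A'\subseteq A$ we therefore have
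$$0\le\sigma(A)\le|\partial A|\le\Delta\sigma(A),\qquad \partial(A\setminus A')\subseteq\partial A\cup\partial A'.\tag{2}$$

Call a row or column *rich* if its local rank has the largest possible value, $\Delta-1$. We show that nearly all other rows lie in patches on which the whole kernel has bounded dimension. Step 2 of the proof is a variant of Whiteley's theorem on generic scenes [23].

**Proposition 2.3.2.** *Let $\lambda$ have $\kappa$-unsplit support. Let $N\ge1$ bound both $c(\lambda)$ and the deficit. There are disjoint nonempty sets of full rows, called patches, such that:*

*(a) the sum of $\sigma(A)$ over all patches $A$ is $O(N)$;*

*(b) $h(i)=\dim Y|_{\Gamma(A)}\le\Delta-2$ whenever $i$ lies in the patch $A$;*

*(c) all but $O(N)$ of the rows outside the patches are rich.*

*Proof.* We construct sets $R_0\supseteq\dots\supseteq R_{\Delta-1}$ of full rows, with $h(i)\ge\ell$ on $R_\ell$ and $\sigma(R_\ell)=O(N)$. Each difference $R_\ell\setminus R_{\ell+1}$ will consist of patches and $O(N)$ further rows.

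Let $R_0$ be the set of all full rows. A column in $\partial R_0$ is either not full or adjacent to a row that is not full. Hence $\sigma(R_0)=O(N)$.

Now let $R=R_\ell$ with $\ell\le\Delta-2$. Choose $z^1,\dots,z^\ell,y\in Y$ generically over $\mathbb Q(\lambda)$. On any column set $T$, the first $a$ of these vectors span a space of dimension $\min(a,\dim Y|_T)$. Put $z_j=(z^1_j,\dots,z^\ell_j)$ and
$$W_T=\Big\{\omega\in\mathbb C^T:\sum_j\omega_jz_j=0\Big\}.$$

*Step 1: discarding rows to obtain genericity.* For each $i\in R$, choose $\ell$ neighbours whose vectors $z_j$ form a basis of $\mathbb C^\ell$. Call the other $\Delta-\ell$ nonzero entries of row $i$ *free*. They are the coordinates of the row $\lambda_i$ in a basis of $W_{\Gamma(i)}$ defined over $\mathbb Q(z_j:j\in\Gamma(i))$.

List all free entries and all coordinates of the $z_j$ with $j\in\Gamma(R)$. This list has $\Delta|R|+\ell\sigma(R)$ members. It determines the rows in $R$ rationally, so its transcendence degree is at least $\Delta|R|-c(\lambda)$. We can therefore omit $O(N)$ members to make it algebraically independent.

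Discard each row that has an omitted free entry, or a neighbour with an omitted coordinate. This removes $O(N)$ rows. By (2), the remaining set $R'$ has $\sigma(R')=O(N)$.

If $i\in R'$ has $h(i)=\ell$, there is a unique $f\in\mathbb C^\ell$ with $y_j=f\cdot z_j$ on $\Gamma(i)$. Group these rows by $f$ into patches $A_f$. On $\Gamma(A_f)$, the vectors $z^1,\dots,z^\ell,y$ span only $\ell$ dimensions, which proves (b). Let $R_{\ell+1}$ be the set of the other rows of $R'$.

*Step 2: linear independence.* We claim that every relation
$$\sum_f\omega_f+\sum_{i\in R_{\ell+1}}x_i\lambda_i=0,\qquad\omega_f\in W_{\Gamma(A_f)},\quad x_i\in\mathbb C,\tag{3}$$
is trivial.

Fix $i\in R_{\ell+1}$. Since $h(i)>\ell$, one of our basis vectors $w\in W_{\Gamma(i)}$ has $w\cdot y\ne0$. Let the derivation $D$ send the corresponding free entry to $1$ and all other retained members of the list to $0$. Then $D\lambda_i=w$, while $D$ kills the other rows of $R'$ and all $z_j$ with $j\in\Gamma(R')$.

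Differentiating $\lambda y=0$ gives $\lambda_i\cdot Dy=-w\cdot y$, and $\lambda_{i'}\cdot Dy=0$ for the other $i'\in R'$. On $\Gamma(A_f)$ we have $Dy_j=(Df)\cdot z_j$, so $\omega_f\cdot Dy=0$. Pairing (3) with $Dy$ shows $x_i=0$.

It remains to treat $\sum_f\omega_f=0$. Fix $j\in\Gamma(R')$ and $1\le a\le\ell$. Let $D$ now send $z^a_j$ to $1$ and the other retained members to $0$. Differentiating the equations that define the patches gives
$$0=\sum_f\omega_f\cdot Dy=\sum_ff_a\,\omega_{f,j}.$$
So $(f_a\omega_f)_f$ is another relation of the same form. Iterating, $\sum_fp(f)\omega_f=0$ for every polynomial $p$. The vectors $f$ are distinct, so interpolation gives $\omega_f=0$ for all $f$.

*Step 3: counting.* All vectors in (3) lie in $\mathbb C^{\Gamma(R')}$. Hence $\sum_f(|\Gamma(A_f)|-\ell)+|R_{\ell+1}|\le|\Gamma(R')|$, that is,
$$\sum_f\big(\sigma(A_f)-\ell\big)\le\sigma(R')=O(N).$$
At most one patch is narrow. Every other patch has $\sigma(A_f)\ge\ell+1$, and thus $\sigma(A_f)-\ell\ge\sigma(A_f)/\Delta$. It follows that $\sum_f\sigma(A_f)=O(N)$. By (2), $\sigma(R_{\ell+1})=O(N)$.

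This completes the induction, and all rows of $R_{\Delta-1}$ are rich. □

**Corollary 2.3.3.** *Suppose also that the girth is at least $g(\delta)$. Let $I$ be a set of non-rich rows that is perfectly matched to a column set $J$ with $\Gamma(I)=J$. Then*
$$\dim Y|_J=O\big(1+(\delta+1/\kappa)N\big).$$

*Proof.* Call a patch $A$ *large* if it is narrow or has $\sigma(A)\ge\kappa$. There are $O(1+N/\kappa)$ large patches. Every other patch has $|A|\le\sigma(A)$, so only $O(N)$ rows of $I$ lie outside the large patches. Let $T\subseteq J$ be the partners of these rows.

Let $Y'\subseteq Y$ consist of the vectors vanishing on $\Gamma(A)$ for every large patch $A$. By (b), it has codimension $O(1+N/\kappa)$. Each vector of $Y'|_J$ is supported on $T$ and lies in the kernel of $\lambda[I,T]$. That matrix has matching number $|T|$, so Lemma 2.2.1 gives $\dim Y'|_J\le\delta|T|$. □

### 2.4 The Cost of Cancellation

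For a matrix with support $H$, put
$$\gamma(\lambda)=\Delta\nu-e(H).$$
This is nonnegative by König's theorem, and it vanishes when $H$ is $\Delta$-regular.

**Theorem 2.4.1.** *There are $g$ and $\kappa$, depending only on $\Delta$, such that every matrix with $\kappa$-unsplit support of girth at least $g$ satisfies*
$$\Psi(\lambda):=\Big(\Delta+\frac12\Big)\varepsilon(\lambda)-c(\lambda)-\frac{\gamma(\lambda)}{4\Delta}\ \le\ O(1).$$

*Proof.* Take $g=g(\delta)$, with $\delta$ and $\kappa$ chosen below. Replace $\lambda$ by a submatrix that maximizes $\Psi$ and, subject to this, has the fewest vertices. We may assume $\Psi(\lambda)>0$. Deleting one vertex never raises $c$, and raises $\gamma$ by at most $\Delta$.

*Step 1: every row and column is redundant.* Deleting a non-redundant row lowers the rank by one. If $\nu$ also drops, then $\varepsilon$ is unchanged and $\gamma$ does not increase. Otherwise $\varepsilon$ increases by one. In either case $\Psi$ does not decrease, contrary to our choice.

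Consequently, no coordinate vanishes identically on $X$ or $Y$, and every non-isolated vertex has local rank at least one.

*Step 2: there is a perfect matching.* Suppose a maximum matching misses a vertex. Deleting that vertex preserves $\nu$ and the rank. If it is isolated, $\Psi$ is unchanged. Otherwise $c$ drops by at least one, and $\Psi$ increases. Both are impossible.

Fix a perfect matching $M$. We now have $\dim X=\dim Y=\varepsilon$, and the deficit is $2\gamma$. Since $\Psi>0$, section 2.3 applies with $N=O(\varepsilon)$. Deleting $\varepsilon$ redundant rows in succession also shows
$$c\ge\varepsilon.\tag{4}$$

*Step 3: if row $i$ and column $j$ are rich, then $H-i-j$ has no perfect matching.* Suppose it has one. Deleting $i$ lowers $c$ by at least $\Delta-1$. Column $j$ stays redundant. Its local rank is still at least $\Delta-2$, because $X$ has been replaced by a hyperplane. So deleting both vertices lowers $c$ by at least $2\Delta-3$, and it lowers $\varepsilon$ by exactly one. It raises $\gamma$ by at most $2\Delta-\Delta=\Delta$. Thus $\Psi$ increases by at least
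$$(2\Delta-3)-\Big(\Delta+\frac12\Big)-\frac14>0,$$
a contradiction.

*Step 4: splitting into blocks.* Start with the edges of $M$ at rich rows. Whenever a selected edge has column $j$, also select the edges of $M$ at all rows adjacent to $j$. Let $Q$ be the resulting set and $P=M\setminus Q$.

No row of $P$ is rich. Each column $j$ of $Q$ is reached by an alternating path from a rich row $i$, and switching along that path gives a perfect matching of $H-i-j$. By Step 3, no column of $Q$ is rich. By construction,
$$\lambda=\begin{pmatrix}\lambda_P&0\\ *&\lambda_Q\end{pmatrix}.$$

Apply Corollary 2.3.3 to the rows of $P$ and, after transposing, to the columns of $Q$. The restrictions of $Y$ to the columns of $P$, and of $X$ to the rows of $Q$, both have dimension at most
$$u=O\big(1+(\delta+1/\kappa)\varepsilon\big).$$
The kernels of these restriction maps embed in the right kernel of $\lambda_Q$ and the left kernel of $\lambda_P$, respectively. Hence both $\varepsilon(\lambda_P)$ and $\varepsilon(\lambda_Q)$ are at least $\varepsilon-u$.

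The rows of $\lambda_P$ and the columns of $\lambda_Q$ keep their degrees, so $\gamma(\lambda_P),\gamma(\lambda_Q)\le\gamma$. By Lemma 2.1.3, one of the two blocks has at most $c/2$ relations. Its value of $\Psi$ is at least $\Psi(\lambda)+c/2-(\Delta+\frac12)u$. Maximality and (4) give
$$\varepsilon\le c\le(2\Delta+1)u.$$
Choose $\delta$ and $1/\kappa$ so small that the right side is at most $\varepsilon/2+O(1)$. Then $\varepsilon=O(1)$, which bounds $\Psi$. □

Generic stresses satisfy an opposing inequality, and this forces their supports to be almost regular.

**Corollary 2.4.2.** *Let $\Delta\ge2r$, and take $g,\kappa$ from Theorem 2.4.1. Let $\lambda$ be a generic stress with $\kappa$-unsplit support $H$ and $s\ge(\Delta-2r)\nu$. Suppose that $t$ vertices meet all cycles of $H$ shorter than $g$. Then $c(\lambda)$, $\alpha$, $\beta$ and the deficit of $H$ are bounded in terms of $\Delta$ and $t$.*

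*Proof.* Substituting $\operatorname{rk}\lambda=\nu-\varepsilon$ in (1) gives
$$c+\gamma\le2r\varepsilon\le\Delta\varepsilon.$$
Deleting the $t$ vertices lowers $\varepsilon$ by at most $t$ and raises $\gamma$ by at most $\Delta t$. Theorem 2.4.1 therefore yields
$$\Big(\Delta+\frac12\Big)\varepsilon\le c+\gamma+O(1+t)\le\Delta\varepsilon+O(1+t).$$
So $\varepsilon$, $c$ and $\gamma$ are bounded. By (1), so are $\alpha$ and $\beta$. The deficit is $2\gamma+\Delta(v(H)-2\nu)\le2\gamma+\Delta(\alpha+\beta)$. □

*Proof of Theorem 1.2.2.* Put $\Delta=2r$ and take $k\ge r\max(g,\kappa)$. Applying the hypothesis to a cycle shows that $G$ has girth at least $g$.

If $A$ were narrow, then $T=A\cup\Gamma(A)$ would satisfy $e(T)>|T|$ and $e(T)=r|T|-r\sigma(A)>r|T|-k$. This contradicts the hypothesis, so $G$ is $\kappa$-unsplit.

Suppose $G$ is dependent. The support $H$ of a generic stress contains a cycle, and its deficit is bounded by Corollary 2.4.2. Thus $e(H)\ge r\,v(H)-O(1)$, which is impossible for large $k$. □

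### 2.5 Completability of Regular Masks

To include random masks, we use a version of cyclic connectivity that tolerates isolated short cycles. The *boundary* of a vertex set is the set of edges leaving it.

**Definition 2.5.1.** A $\Delta$-regular $n\times n$ mask is *$k$-cohesive* if $n\ge k$ and every set $T$ of at most $n$ vertices with fewer than $k$ boundary edges has $e(T)\le|T|$.

**Lemma 2.5.2.** *Let $G$ be $k$-cohesive.*

*(a) If $|T|<k/\Delta$, then $e(T)\le|T|$.*

*(b) If $e(T)>|T|$ and $T$ has $b<k$ boundary edges, then $T$ misses at most $b/2$ vertices of $G$.*

*(c) Let $\kappa\le k/\Delta$. If $A$ is $\kappa$-narrow in a subgraph of $G$, then $A\cup\Gamma(A)$ misses at most $\Delta\sigma(A)/2$ vertices of $G$. In particular, $G$ is $\kappa$-unsplit.*

*Proof.* Part (a) is immediate. In (b), we must have $|T|>n$. The complement $T'$ then satisfies $b=\Delta|T'|-2e(T')\ge2|T'|$.

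For (c), the set $A\cup\Gamma(A)$ spans more edges than vertices and has $\Delta\sigma(A)<k$ boundary edges. Part (b) gives the first claim. It also gives $|A|>n/2$, so any two narrow sets on the same side intersect. □

**Theorem 2.5.3.** *Let $\Delta\ge2r$, and take $g$ from Theorem 2.4.1. For every $t$ and all sufficiently large $k$, the following holds. Let $G$ be $k$-cohesive, with $t$ vertices meeting all cycles shorter than $g$. Let $G'\subseteq G$ satisfy*
$$s(G')\ge\max\big(1,(\Delta-2r)n\big).$$
*Then the support $H$ of a generic stress of $G'$ is uniquely completable and misses fewer than $k/\Delta$ vertices of $G$.*

*Proof.* Here $O(1)$ depends on $\Delta$ and $t$, but not on $k$. Let $\lambda$ be the generic stress. By Corollary 2.4.2, the numbers $c,\alpha,\beta$ and the deficit of $H$ are $O(1)$. The deficit bounds the boundary in $G$ of the vertex set of $H$. By Lemma 2.5.2(b), $H$ misses $O(1)$ vertices.

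*Kernel vectors have large support.* Let $J$ be the support of a nonzero vector of $Y$. In the subgraph of $H$ on $J\cup\Gamma(J)$, columns have degree at least $r+1\ge3$ and rows have degree at least $2$. This subgraph has more edges than vertices. Lemma 2.5.2(a) gives
$$|J|\ge k/(\Delta^2+\Delta).\tag{5}$$
The same bound holds for $X$.

*A good row can always be deleted.* Let $\lambda'$ arise from $\lambda$ by successively deleting redundant rows and columns. There are at most $\alpha+\beta$ such deletions. The kernels $X',Y'$ of $\lambda'$, extended by zero, lie in $X,Y$. We claim that if $X'\ne0$, some redundant row of $\lambda'$ has local rank at least $\min(\dim Y',\Delta-1)$.

Apply Proposition 2.3.2 to $\lambda'$ with $N=O(1)$ and $\kappa=\lfloor k/\Delta\rfloor$. For large $k$, every patch has $\sigma(A)<\kappa$. So each patch is narrow or has $|A|\le\sigma(A)$. Apart from $O(1)$ exceptions, every row is therefore rich or lies in a narrow patch.

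If $A$ is a narrow patch, then $\Gamma(A)$ misses $O(1)$ columns, by Lemma 2.5.2(c). By (5), restriction of $Y'$ to $\Gamma(A)$ is injective. The rows of $A$ thus have local rank $\dim Y'$. Finally, (5) applied to $X'$ shows that there are more redundant rows than exceptions. This proves the claim.

*The exact count.* Using the claim and its transpose, delete $\alpha-r$ rows, then $\beta-r$ columns, and then $r$ more rows. Since $\Delta-1\ge r+1$, Lemma 2.1.3 gives
$$c\ge(\alpha-r)\min(\beta,\Delta-1)+r(\beta-r)+r^2\ge r(\alpha+\beta-r).$$
The last inequality is strict if both $\alpha$ and $\beta$ exceed $r$. On the other hand, (1) can be rewritten as
$$c\le r(\alpha+\beta-r)-\big(d_r(H)-\operatorname{rk}_r(H)\big).$$
Hence $\operatorname{rk}_r(H)=d_r(H)$ and $\min(\alpha,\beta)=r$. Lemma 2.1.5 finishes the proof. □

Adding a vertex with at least $r$ neighbours to a uniquely completable mask preserves unique completability, provided the mask has at least $r$ rows and $r$ columns. Indeed, the new row or column is then determined by a nonsingular linear system. We call this *absorbing* the vertex.

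*Proof of Theorem 1.2.1.* In a cut with fewer than $k$ edges, one side induces a forest. That side has fewer than $k/2$ vertices, since $\Delta\ge4$. So $G$ is $k$-cohesive, and every set of fewer than $k/\Delta$ vertices induces a forest. For large $k$, Theorem 2.5.3 applies with $t=0$.

Take either $G'=G$, for which $s\ge(\Delta-2r)n+r^2$, or any dependent subgraph $G'$ if $\Delta=2r$. The uniquely completable support $H$ lies in the core $K$ of $G'$. The vertices of $K$ outside $H$ induce a forest. A vertex of degree at most one in this forest has at least $r$ edges of $K$ going to $H$, so it can be absorbed. Repeating this shows that $K$ is uniquely completable.

For $G'=G$, this proves the first assertion. For $\Delta=2r$ it proves (ii), because $e(K)>d_r(K)$ forces dependence. Conversely, if $G'$ is dependent, then $K$ is both completable and dependent. Hence $e(K)>d_r(K)$, which proves (i). □

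**Example 2.5.4.** A graph with edge expansion $\eta$ and girth $g$ is cyclically $\lceil\eta g\rceil$-edge-connected. Theorem 1.2.1 therefore applies to all large members of any family of $\Delta$-regular bipartite expanders whose girth tends to infinity. For instance, the large bipartite Ramanujan graphs of degree $p+1$ from [16] are uniquely completable in rank $(p+1)/2$, the largest rank that counting permits.

### 2.6 Completability of Random Masks

The following contains [14, Conjecture 2.6.8].

**Corollary 2.6.1.** *Let $G$ be a uniformly random $2r$-regular $n\times n$ mask, and delete a uniformly random set $F$ of $f\le r^2$ edges. With high probability, $G-F$ is finitely completable in rank $r$, and it is uniquely completable if $f<r^2$.*

*Proof.* We use three standard properties of random regular bipartite graphs [5, 24]. The expected number of cycles of any fixed length is bounded. With high probability, no subgraph of any fixed size has more edges than vertices. With high probability, the edge expansion is bounded below by a positive constant.

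Given $\eta>0$, choose $t$ so that there are at most $t$ cycles shorter than $g$ with probability at least $1-\eta$. Take $k$ from Theorem 2.5.3. With high probability, $G$ is $k$-cohesive and $F$ is a matching that touches no cycle shorter than $k$. Assume all these events occur.

If $G-F$ is independent, then $f=r^2$ and $G-F$ is a basis. Otherwise Theorem 2.5.3 gives a uniquely completable subgraph that misses a set $T$ of fewer than $k/(2r)$ vertices. A vertex of degree at most one in $G[T]$ has at least $2r-2\ge r$ neighbours outside $T$ in $G-F$. If there is no such vertex, then $G[T]$ is a disjoint union of cycles, by Lemma 2.5.2(a). These avoid $F$, so the same bound holds for their vertices.

We can thus absorb $T$ one vertex at a time, and $G-F$ is uniquely completable. Since $\eta$ was arbitrary, the result follows. □

## 3. Algorithms

Let $G$ be a $2r$-regular mask as in Theorem 1.2.1. For fixed $r$, this hypothesis can be verified in polynomial time by trying all edge sets of size less than $k$. For submasks of $G$, the randomized Jacobian computation of [14, Section 3.1] can then be replaced by a deterministic count in linear time.

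**Algorithm 1** (Matroid rank and completability). *Input:* an $n\times n$ mask $G'\subseteq G$.

1. Repeatedly delete a vertex of degree at most $r$. Call the remaining graph $K$.
2. Set $s=\max(0,e(K)-d_r(K))$ and output $\operatorname{rk}_r(G')=e(G')-s$.
3. If this rank is $r(2n-r)$, report that $G'$ is finitely completable. If also $s>0$, report that it is uniquely completable.

Every stress is supported on $K$, so step 2 is correct by Theorem 1.2.1. If $s>0$, then $K$ is uniquely completable. Full rank then forces each vertex deleted in step 1 to have had degree exactly $r$. These vertices can be absorbed in reverse order, which justifies step 3.

## 4. Conclusion

Within regular masks of the critical degree $2r$, small cuts are the only obstruction to the parameter count. Once they are excluded, the count determines the matroid of all submasks, and every circuit is uniquely completable. Randomness serves only to guarantee this kind of connectivity.

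Our constants are effective but very large, and the results certify completability without computing the completion. For irregular masks with degrees above $2r$, we have proved only the asymptotic statement of Theorem 2.2.2. The main question left open is whether the degree bound can be removed from Theorem 1.2.2.

## References

[1] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[2] D. I. Bernstein. Completion of tree metrics and rank 2 matrices. *Linear Algebra Appl.*, 533, 2017.

[3] C. Bordenave, M. Lelarge, and J. Salez. The rank of diluted random graphs. *Ann. Probab.*, 39, 2011.

[4] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.

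[5] G. Brito, I. Dumitriu, and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.*, 31, 2022.

[6] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33, 2005.

[7] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 42, 1981. Proved independently by D. I. Falikman, *Mat. Zametki*, 29, 1981.

[8] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

[9] C. D. Godsil. Matchings and walks in graphs. *J. Graph Theory*, 5, 1981.

[10] S. J. Gortler, A. D. Healy, and D. P. Thurston. Characterizing generic global rigidity. *Amer. J. Math.*, 132, 2010.

[11] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 25, 1972.

[12] B. Jackson and T. Jordán. The $d$-dimensional rigidity matroid of sparse graphs. *J. Combin. Theory Ser. B*, 95, 2005.

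[13] F. J. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.*, 16, 2015.

[14] F. J. Király, L. Theran, R. Tomioka, and T. Uno. The algebraic combinatorial approach for low-rank matrix completion. Oberwolfach Preprint OWP 2013-05.

[15] M. Krivelevich, A. Lew, and P. Michaeli. Combinatorial sufficient conditions for graph rigidity and applications to random graphs. arXiv:2602.23713.

[16] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

[17] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.*, 4, 1994.

[18] L. Nicklasson and M. C. Tsakiris. The determinantal matroid. arXiv:2502.18222.

[19] Y. Peled. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711.

[20] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 31, 2010.

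[21] R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific J. Math.*, 21, 1967.

[22] M. C. Tsakiris. Low-rank matrix completion theory via Plücker coordinates. arXiv:2004.12430.

[23] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.*, 4, 1989.

[24] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, Cambridge University Press, 1999.
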